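\documentclass[reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Nested Bernoulli trials with limited independence]{On nested Bernoulli trials with limited independence\\ and an extremal problem of Tur\'an}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schlemm showed that in deeply nested independent Bernoulli trials of length $n$ the expected number of successes is observed with probability about $(2\pi n)^{-1/3}$. We study how far this probability can be raised when the trials at each stage are only $t$-wise independent. If $t\to\infty$ and $t=o(n^{2/3})$, the highest level that can be sustained is asymptotic to $\sqrt{\pi/t}$. As $t$ passes $(54n^2/\pi)^{1/3}$, it drops abruptly from $2^{2/3}$ times Schlemm's value to that value. The main ingredient is an asymptotic formula for the largest probability with which a sum of $t$-wise independent Bernoulli($p$) variables can equal its rounded mean. It holds when $p\leq1/2$, $np$ is at least a power of $n$, and $t/np$ avoids one critical value. When $t/np$ has a positive limit below that value, the constant in the formula is given by Tur\'an's extremal problem for periodic positive definite functions.
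\end{abstract}

\maketitle

\section{Introduction and main results}

To a frequentist, a success probability $p$ means that $n$ trials should produce $np$ successes. Whether they do is again a matter of chance, so the whole run may be treated as one trial and repeated $n$ times, and so on. \citet{schlemm} studied the probabilities $p_{k,n}$ of seeing the expected number of successes at stage $k$ of this scheme, using Gamma functions when that number is not an integer. His results are
\begin{equation}
\label{eq-schlemm}
p_{k,n}\sim[p(1-p)]^{(-1/2)^k}(2\pi n)^{-[1-(-1/2)^k]/3}\qquad\text{and}\qquad\lim_{k\to\infty}p_{k,n}\sim\rho_n:=(2\pi n)^{-1/3},
\end{equation}
where $\sim$ means that the ratio tends to one as $n\to\infty$.

The frequentist reading needs much less than mutual independence, since pairwise independence already gives the law of large numbers. In this paper we ask how much independence \eqref{eq-schlemm} needs, and how far the probabilities can be raised with less. Trials are \emph{$t$-wise independent}, $1\leq t\leq n$, if any $t$ of them are independent. We call a sequence $p_0,p_1,\ldots$ in $(0,1)$ \emph{$(n,t)$-nested} if, for every $k\geq1$,
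\begin{equation*}
p_k=\Prob(S_k=m_k),
\end{equation*}
where $S_k$ is a sum of $n$ Bernoulli($p_{k-1}$) variables that are $t$-wise independent, and $m_k$ is an integer nearest to $np_{k-1}$. Every such sequence comes from an actual nested experiment: one draws the $n$ success indicators first, and then completes each of them, conditionally independently, to a copy of the previous stage. The values $0$ and $1$ are excluded because all later stages would be trivial. The counterpart of Schlemm's limit is
\begin{equation*}
p^*_{n,t}=\sup\Big\{\liminf_{k\to\infty}p_k:\ (p_k)\text{ is $(n,t)$-nested}\Big\}.
\end{equation*}

We begin with a single stage. Put $q=1-p$, and let $U_{n,t}(p,m)$ be the largest value of $\Prob(S=m)$ over all sums $S$ of $n$ Bernoulli($p$) variables that are $t$-wise independent. For a sequence $f$ on $\Z$ write $\hat f(\theta)=\sum_jf(j)\ee^{\ii j\theta}$, and let $\delta_x$ be the indicator of the point $x$. For $0<\omega\leq\pi$ define
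\begin{equation}
\label{eq-T}
T(\omega)=\inf\Big\{\sum_jf(j):\ f\in\ell^1(\Z),\ f\geq\delta_0,\ \hat f(\theta)=0\text{ for }\omega\leq|\theta|\leq\pi\Big\}.
\end{equation}
Thus $1/T(\omega)$ is the largest mean value of a continuous positive definite function on the circle that is supported in $[-\omega,\omega]$ and equals one at the origin. Finding it is a problem of Tur\'an. \citet{stechkin} showed that $T(2\pi/k)=k$ for integers $k\geq2$; for other values see \citet{gorbachev} and \citet{ivanov}. For $0\leq a\leq1/2$ and $b=1-a$ we set
\begin{equation*}
\omega(\tau,a)=\begin{cases}4\arcsin\sqrt{\dfrac{\tau}{8b}},&0<\tau\leq2,\\[3mm]
2\arcsin\dfrac{\sqrt{1+\tau(b-a)}}{2b},&2\leq\tau\leq3-2a.\end{cases}
\end{equation*}
As a function of $\tau$ this increases continuously from $0$ to $\pi$. Finally, let
\begin{equation*}
c_t=\prod_{i=1}^{\lfloor t/4\rfloor}\frac{2i}{2i+1},\qquad\text{so that}\quad c_t\sim\sqrt{\pi/t}\quad\text{as }t\to\infty.
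\end{equation*}

\begin{theorem}
\label{thm-one-stage}
Let $p\leq1/2$ and the integers $t$ and $m$ depend on $n$, with $|m-np|\leq1$ and $np\geq n^\gamma$ for a fixed $\gamma>0$. Suppose that $p\to a$ and $t/np\to\tau\in[0,\infty]$ as $n\to\infty$. Then
\begin{equation*}
U_{n,t}(p,m)\sim\begin{cases}c_t,&\tau=0,\\[1mm]
T(\omega(\tau,a))\,(2\pi npq)^{-1/2},&0<\tau<3-2a,\\[1mm]
(2\pi npq)^{-1/2},&\tau>3-2a.\end{cases}
\end{equation*}
In the last case $\Prob(S=m)\sim(2\pi npq)^{-1/2}$ for every choice of $t$-wise independent trials.
\end{theorem}

The case $p>1/2$ follows by exchanging successes and failures. Since $T\geq2$, the theorem identifies the range in which the first formula of \eqref{eq-schlemm} survives.

\begin{corollary}
\label{cor-k-fixed}
Fix $p\in(0,1)$ and $k\geq1$, put $a=\min(p,1-p)$, and let $t/n\to\kappa$. If $\kappa>a(3-2a)$, then $p_k\sim p_{k,n}$ for all $(n,t)$-nested sequences with $p_0=p$. If $\kappa<a(3-2a)$, this fails for some of them.
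\end{corollary}

Our second theorem concerns infinite depth. For $0<\tau\leq3$ let
\begin{equation*}
R(\tau)=T(\omega(\tau,0)),\qquad H(\tau)=\tau R(\tau)^{2/3}.
\end{equation*}
We shall see that $H$ is continuous, tends to zero at the origin, and attains its maximum $s_c=3\cdot2^{2/3}$ only at $\tau=3$. For $0<s<s_c$ put $\tau_-(s)=\min\{\tau:H(\tau)\geq s\}$ and $\tau_+(s)=\inf\{\tau:H(\tau)>s\}$.

\begin{theorem}
\label{thm-nested}
Let $n\to\infty$ and $t/(n\rho_n)\to s\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $s=0$, then $p^*_{n,t}\sim c_t$.
\item[(ii)] If $0<s<s_c$, then
\begin{equation*}
2^{2/3}\leq\frac{s}{\tau_+(s)}\leq\liminf\frac{p^*_{n,t}}{\rho_n}\leq\limsup\frac{p^*_{n,t}}{\rho_n}\leq\frac{s}{\tau_-(s)}.
\end{equation*}
The bounds $s/\tau_\pm(s)$ agree for all but at most countably many $s$, and they tend to $2^{2/3}$ as $s\uparrow s_c$.
\item[(iii)] If $s>s_c$, then $p^*_{n,t}\sim\rho_n$.
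\end{enumerate}
The lower bounds in \textup{(i)} and \textup{(ii)} remain true if only constant sequences $p_k\equiv p$ with $np$ an integer are allowed.
\end{theorem}

So the transition occurs at $t=s_cn\rho_n=(54n^2/\pi)^{1/3}$, and it is discontinuous. Below it there are nested experiments of infinite depth in which the expected number of successes is the same integer at every stage, so that neither rounding nor Gamma functions are needed. We do not determine the behaviour at the critical values $\tau=3-2a$ and $s=s_c$.

The closest earlier results that we know of give the order of $U_{n,t}$ for fair coins. \citet{bgp} introduced the Christoffel function of the binomial law as an upper bound, and showed that it is $O(t^{-1/2})$ at the centre. The construction of \citet{bhlv} gives a lower bound of the same order when $t$ is at most a small multiple of $n$; see \citet[Section 3]{dilv}. For fixed $t$, the number $c_t$ is the classical Christoffel function of the normal law at the origin. The atom at $m=n$, rather than at the mean, is studied by \citet{pyy} and \citet{bekk}. We are not aware of an earlier determination of the constant at the mean for growing $t$, or of its connection with Tur\'an's problem.

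\section{Proofs}

The plan is to look at the ratio of the law of $S$ to the binomial law near $m$. In the limit this ratio is a non-negative sequence on $\Z$, and $t$-wise independence becomes a gap $(-\omega,\omega)$ in the spectrum of its difference from one. We first collect what we need about such sequences.

Let $\mathcal S_\omega$ be the space of real sequences $f$ for which $\hat f$ is smooth and supported in $(-\omega,\omega)$. A bounded sequence $\nu\geq0$ \emph{has gap $\omega$} if $\sum\nu f=\sum f$ for all $f\in\mathcal S_\omega$. Equivalently, the Fourier transform of $\nu-1$, taken as a distribution, vanishes on $(-\omega,\omega)$. We call the sequences $f$ in \eqref{eq-T} \emph{admissible}.

\begin{lemma}
\label{lem-T}
The function $T$ is continuous and non-increasing, and $2\leq T(\omega)\leq2\pi/\omega$. If $\nu$ has gap $\omega$, then $\nu(0)\leq T(\omega)$. If moreover $\pi/2<\omega<\pi$, then $\nu(0)\leq1-1/\cos\omega$.
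\end{lemma}

\begin{proof}
Monotonicity is clear. An admissible $f$ has $\hat f(\pi)=0$, so its sums over the even and the odd integers agree, and $T\geq2$. The Fej\'er sequence $F_\omega(j)=[\sin(\omega j/2)/(\omega j/2)]^2$ is admissible and has sum $2\pi/\omega$.

Closed arcs are sets of spectral synthesis \citep[Section 7.2]{rudin}: if $f\in\ell^1$ and $\hat f$ vanishes on a closed arc, then $f$ is an $\ell^1$-limit of sequences whose transforms vanish near the arc. After mollifying the transforms and taking real parts, we see that every admissible $f$ is an $\ell^1$-limit of elements $f'$ of $\mathcal S_\omega$. If $\nu$ has gap $\omega$, it follows that $\nu(0)\leq\sum\nu f=\sum f$, and so $\nu(0)\leq T(\omega)$.

The sequence $f'+|f-f'|*F_{\omega/2}$ dominates $f$, is admissible for some $\omega'<\omega$, and has sum $\sum f+O(\|f-f'\|_1)$. Hence $T$ is left-continuous. If $\omega_k\downarrow\omega$, then nearly optimal sequences for $\omega_k$ have a weak limit point in $\ell^2$. It is admissible for $\omega$, and its sum is at most $\lim T(\omega_k)$ by Fatou's lemma. Hence $T$ is right-continuous.

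For the last claim put $\eta=\pi-\omega$. The bounded sequence $h(j)=(-1)^j(\nu(j)-1)$ has spectrum in $[-\eta,\eta]$. It therefore extends to a real entire function of exponential type at most $\eta$ with $M=\sup_{\mathbb R}|h|<\infty$, and we may assume $M>0$. Such a function satisfies $h'^2+\eta^2h^2\leq\eta^2M^2$ on $\mathbb R$ \citep[Section 11.4]{boas}, so $\arccos(h/M)$ is $\eta$-Lipschitz. Now $h\leq1$ at odd integers, $h\geq-1$ at even integers, and every real number is within distance one of an integer of each parity. Taking points at which $|h|$ approaches $M$, we obtain $M\cos\eta\leq1$. Finally, $\nu(0)\leq1+M$.
\end{proof}

Until Theorem~\ref{thm-one-stage} is proved we work under its assumptions, with $n$ large. We write $U=U_{n,t}(p,m)$, $\sigma^2=npq$ and $w(x)=\binom nxp^xq^{n-x}$, with $w=0$ outside $I=\{0,\ldots,n\}$. Stirling's formula gives $w(m)\sim(2\pi\sigma^2)^{-1/2}$. The symbol $\E_n$ denotes expectation with respect to a $\operatorname{Bin}(n,p)$ variable $X$.

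The possible laws of $S$ form the convex set $\M$ of laws $\mu$ on $I$ whose first $t$ moments are those of $w$. Indeed, given such a law, place the $S$ successes uniformly at random. Any $k\leq t$ specified trials then all succeed with probability $\E\binom Sk/\binom nk=p^k$. In particular, $U$ is non-increasing in $t$. As in \citet{bgp}, linear programming duality gives
\begin{equation}
\label{eq-dual}
U=\min\{\E_nP:\ \deg P\leq t,\ P\geq\delta_m\text{ on }I\}.
\end{equation}

Let $K_0,\ldots,K_n$ be the orthonormal polynomials of $w$, that is, the Krawtchouk polynomials. We use two standard facts about them. Multiplication by $x$ is tridiagonal in this basis, with off-diagonal entries $\sqrt{k(n-k+1)pq}\leq\sigma\sqrt k$. Secondly, $LK_k=kK_k$, where
\begin{equation*}
LQ(x)=p(n-x)[Q(x)-Q(x+1)]+qx[Q(x)-Q(x-1)].
\end{equation*}
The Christoffel function is
\begin{equation*}
\Lambda_{n,d}(x)=\min\{\E_nQ^2:\deg Q\leq d,\ Q(x)=1\}=\Big(\sum_{k\leq d}K_k(x)^2\Big)^{-1}.
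\end{equation*}
If $2d\leq t$, then $\mu(x)\leq\Lambda_{n,d}(x)$ for every $\mu\in\M$.

An optimal polynomial in \eqref{eq-dual} has its zeros in adjacent pairs, as \citet{prekopa} observed for related problems. \citet{pyy} compare such polynomials with squares, at the cost of a factor that grows with $t$. The next lemma makes a comparison at bounded cost whenever $\tau<2$.

\begin{lemma}
\label{lem-pairs}
Suppose that $t=2d+1$ and $d<np$. There are $l\in\{m-1,m\}$ and a real polynomial $Q$ of degree $d$ such that $Q(x)Q(x+1)\geq\delta_l(x)$ on $\Z$ and
\begin{equation*}
G:=\E_{n-1}[Q(X)Q(X+1)]\sim U.
\end{equation*}
Moreover,
\begin{equation}
\label{eq-compare}
D:=\E_{n-1}[Q(X+1)-Q(X)]^2\leq\frac{2d}{np-d}\,G,\qquad\E_nQ^2\leq\frac{2np}{np-d}\,G.
\end{equation}
\end{lemma}

\begin{proof}
The feasible polyhedron in \eqref{eq-dual} contains no line, so the minimum is attained at a vertex $P$, where $t+1$ constraints are active. Hence $P(m)=1$ and $P$ has $t$ simple zeros in $I$. As $P\geq0$ on $I$, a maximal run of consecutive zeros has even length unless it contains $0$ or $n$. The zeros therefore consist of one endpoint and $d$ adjacent pairs. Thus
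\begin{equation*}
P(x)=\frac xm\,Q(x-1)Q(x)\qquad\text{or}\qquad P(x)=\frac{n-x}{n-m}\,Q(x)Q(x+1),
\end{equation*}
where $Q$ is real and has $d$ integer zeros. We take $l=m-1$ in the first case and $l=m$ in the second. Then $U=\E_nP$ equals $Gnp/m$ or $Gnq/(n-m)$, so $G\sim U$.

Summation by parts gives $\sigma^2D=\E_n[Q\,LQ]\leq d\,\E_nQ^2$. Since $p\leq q$, we also have
\begin{equation*}
\E_nQ^2=\E_{n-1}[qQ(X)^2+pQ(X+1)^2]\leq q(2G+D).
\end{equation*}
Therefore $npD\leq d(2G+D)$, and \eqref{eq-compare} follows.
\end{proof}

This is enough to settle the first regime.

\begin{lemma}
\label{lem-small}
If $\tau=0$, then $U\sim c_t$.
\end{lemma}

\begin{proof}
Let $d=\lfloor t/2\rfloor$, so that $U\leq\Lambda_{n,d}(m)$. Apply Lemma~\ref{lem-pairs} with $2d+1\geq t$ in place of $t$, and put $\bar Q(x)=[Q(x)+Q(x+1)]/2$. Then $\bar Q(l)^2\geq1$, so
\begin{equation*}
\Lambda_{n-1,d}(l)\leq\E_{n-1}\bar Q^2=G+D/4\leq(1+o(1))U.
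\end{equation*}
It remains to show that $\sum_{k\leq d}K_k(x)^2\sim1/c_t$ for integers $x=np+O(1)$. By passing to subsequences we may assume that $d$ is constant or tends to infinity.

Let $d$ be constant. The moments of $(X-np)/\sigma$ converge to those of the standard normal law, so $K_k(x)^2$ converges to the square of the $k$th orthonormal Hermite polynomial at zero. This is $4^{-i}\binom{2i}i$ for $k=2i$ and zero for odd $k$. The sum over $i\leq\lfloor t/4\rfloor$ is $1/c_t$.

Now let $d\to\infty$. The operator $-L$ generates the Markov chain that counts the successes among $n$ trials, each of which is independently resampled at rate one. So for $\xi>0$ the sum $w(x)\sum_k\ee^{-\xi k/d}K_k(x)^2$ is the probability that this chain, started at $x$, is at $x$ at time $\xi/d$. Put $\eta=1-\ee^{-\xi/d}$. The state at that time is the sum of independent $\operatorname{Bin}(x,1-\eta q)$ and $\operatorname{Bin}(n-x,\eta p)$ variables. Its mean is $x+o(1)$ and its variance is asymptotic to $2\xi\sigma^2/d\to\infty$. The local limit theorem holds for all sums of independent Bernoulli variables whose variance tends to infinity \citep[see][]{pitman}, and it gives
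\begin{equation*}
d^{-1/2}\sum_k\ee^{-\xi k/d}K_k(x)^2\longrightarrow(2\xi)^{-1/2}=\int_0^\infty\frac{\ee^{-\xi u}}{\sqrt{2\pi u}}\,\dd u.
\end{equation*}
By the continuity theorem for Laplace transforms \citep[Section XIII.1]{feller},
\begin{equation*}
\sum_{k\leq d}K_k(x)^2\sim\sqrt d\int_0^1\frac{\dd u}{\sqrt{2\pi u}}=\sqrt{2d/\pi}\sim1/c_t.\qedhere
\end{equation*}
\end{proof}

For $\tau>0$ we need the local behaviour of polynomials whose degree is of order $np$. The next lemma is the known convergence of the Krawtchouk kernel to the discrete sine kernel. We include a proof, by the method of \citet{bo}, that allows $p\to0$.

\begin{lemma}
\label{lem-sine}
Let $x\sim np$ be an integer and let $d/\sigma^2\to4\sin^2(\vartheta/2)$, where $0<\vartheta<\pi$. Let $\Pi_{n,d}$ be the orthogonal projection of $\ell^2(\Z)$ onto the span of the sequences $e_k(j)=K_k(x+j)\sqrt{w(x+j)}$, $k\leq d$. Then $\Pi_{n,d}$ converges strongly to the projection $\Pi$ onto the sequences whose transform is supported in $[-\vartheta,\vartheta]$.
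\end{lemma}

\begin{proof}
On sequences $Q(x+j)\sqrt{w(x+j)}$, the operator $L/\sigma^2$ acts as a symmetric tridiagonal matrix $J_n$ with entries
\begin{equation*}
\frac{p(n-x-j)+q(x+j)}{\sigma^2}\to2,\qquad-\frac{\sqrt{pq(n-x-j)(x+j+1)}}{\sigma^2}\to-1.
\end{equation*}
The limiting matrix $J$ multiplies Fourier transforms by $4\sin^2(\theta/2)$. For finitely supported $u$, the moments of the spectral measure of $J_n$ at $u$ converge to those for $J$. The latter measure has compact support and no atoms. Hence $\langle u,\Pi_{n,d}u\rangle\to\langle u,\Pi u\rangle$. By polarisation and density $\Pi_{n,d}\to\Pi$ weakly, and weak convergence of orthogonal projections to an orthogonal projection is strong.
\end{proof}

In particular, $w(x)/\Lambda_{n,d}(x)=\langle\delta_0,\Pi_{n,d}\delta_0\rangle\to\vartheta/\pi$ along every sequence $x\sim np$. If $\tau>0$, we can choose such a $d$ with $2d\leq t$. So there is a constant $C$ such that, for large $n$ and all $\mu\in\M$,
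\begin{equation}
\label{eq-local}
\nu_n(j):=\frac{\mu(m+j)}{w(m+j)}\leq C\qquad\text{for }|j|\leq\sqrt{np}.
\end{equation}
We put $\nu_n(j)=0$ if $m+j\notin I$. For any choice of laws $\mu\in\M$, every subsequence of $(\nu_n)$ has a further subsequence that converges pointwise to a bounded sequence $\nu\geq0$. We call such a $\nu$ a \emph{local limit}. Note also that $U=O(w(m))$. From now on $\omega=\omega(\tau,a)$.

\begin{lemma}
\label{lem-first}
If $0<\tau<2$, then every local limit has gap $\omega$, and $\liminf U/w(m)\geq T(\omega)$.
\end{lemma}

\begin{proof}
Let $d=\lfloor t/2\rfloor$. Then $d/\sigma^2\to\tau/2b$, so Lemma~\ref{lem-sine} applies with $\vartheta=\omega/2$.

Take $x=m$ and $u\in\mathcal S_{\omega/2}$. If $\epsilon>0$ is small and $d'=\lfloor(1-\epsilon)d\rfloor$, the same lemma gives $\Pi_{n,d'}u\to u$. Let $\chi_k$ equal one for $k\leq d'$, vanish for $k\geq d$, and be linear in between. Put $W_nu=\sum_k\chi_k\langle u,e_k\rangle e_k$. Then $u_n:=W_nu\to u$ in $\ell^2$. In the basis $(e_k)$, the commutator of $W_n$ with multiplication by $j$ is tridiagonal, with entries of size at most $\sigma\sqrt d/(d-d')=O(1)$. Hence $\sum j^2u_n(j)^2=O(1)$.

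Both $u_n(j)^2$ and $j^2u_n(j)^2$ are $w(m+j)$ times a polynomial of degree at most $t$. Therefore
\begin{equation*}
\sum\nu_nu_n^2=\sum u_n^2,\qquad\sum j^2\nu_nu_n^2=\sum j^2u_n^2=O(1).
\end{equation*}
The second relation lets us pass to the limit in the first, so $\sum(\nu-1)u^2=0$ for every local limit $\nu$. By polarisation, $\sum(\nu-1)uu'=0$ for all complex sequences $u,u'$ with smooth transforms supported in $(-\omega/2,\omega/2)$. A test function supported near a point $\theta\in(-\omega,\omega)$ is a $C^\infty$-limit of convolutions of two test functions supported near $\theta/2$. Hence $\nu$ has gap $\omega$.

For the lower bound we may increase $t$ to $2d+1$ and pass to a subsequence on which $U/w(m)$ converges. Take $Q$ and $l$ from Lemma~\ref{lem-pairs}, and now use Lemma~\ref{lem-sine} with $x=l$. Since $d/np\to\tau/2<1$, the sequences
\begin{equation*}
v_n(j)=Q(l+j)\sqrt{w(l+j)/w(m)}
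\end{equation*}
are bounded in $\ell^2$ by \eqref{eq-compare}. They satisfy $\Pi_{n,d}v_n=v_n$. Along a further subsequence they converge weakly to some $v$ with $\Pi v=v$. Put
\begin{equation*}
f(j)=v(j)v(j+1)=\lim Q(l+j)Q(l+j+1)\geq\delta_0(j).
\end{equation*}
Then $f\in\ell^1$, and $\hat f$ is a convolution of two $L^2$ functions supported in $[-\omega/2,\omega/2]$. So $f$ is admissible. For fixed $j$, the $\operatorname{Bin}(n-1,p)$ probability of $l+j$ is asymptotic to $w(m)$. Fatou's lemma now gives $\lim G/w(m)\geq\sum f\geq T(\omega)$.
\end{proof}

For $\tau>2$ the comparison \eqref{eq-compare} is no longer available, and we work with polynomials of degree about $t$ directly. The following crude bound will control their contribution far from $m$.

\begin{lemma}
\label{lem-crude}
If $\mu\in\M$ and $P$ is a real polynomial of degree at most $t-2$, then $\sum_x|P(x)|\mu(x)\leq(n+1)^{10}\,\E_n|P|$.
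\end{lemma}

\begin{proof}
Fix $x_0\in I$. It suffices to prove $\mu(x_0)\leq(n+1)^9\E_n|P_0|$, where $P_0$ minimises $\E_n|P_0|$ subject to $\deg P_0\leq t-2$ and $P_0(x_0)=1$. A minimiser with as many zeros in $I$ as possible has $t-2$ of them. Otherwise some non-zero polynomial of degree at most $t-2$ would vanish at $x_0$ and at these zeros, and we could add a multiple of it to $P_0$, without changing $\E_n|P_0|$, until a new zero appeared.

Multiply $P_0$ by $x+1$ or $n+1-x$, or by both, if this is needed to make the number of zeros on each side of $x_0$ even. The result $P_1$ satisfies $|P_0|\leq|P_1|\leq(n+1)^2|P_0|$ on $I$. Write $|P_1(x)|=c\prod_i|x-y_i|$ with integers $-1\leq y_1<\dots<y_{2k}\leq n+1$, and put
\begin{equation*}
P_2(x)=c\prod_{i=1}^k(x-y_{2i-1})(x-y_{2i-1}-1),\qquad P^*(x)=c\prod_{i=1}^{2k}\max(1,|x-y_i|).
\end{equation*}
Then $P_2\geq0$ on $\Z$ and $\deg P_2\leq t$, so $\mu(x_0)P_2(x_0)\leq\E_nP_2$.

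The intervals $Y_i=[y_{2i-1}+1,y_{2i}]$ are disjoint and do not contain $x_0$. For $x\in I\setminus Y_i$ we have
\begin{equation*}
\left|\log\frac{x-y_{2i-1}-1}{x-y_{2i}}\right|=\int_{Y_i}\frac{\dd y}{|x-y|},
\end{equation*}
and for given $x$ these integrals add up to at most $2\log(n+1)$. At most one $Y_i$ contains $x$, and then $|x-y_{2i-1}-1|\leq n+1$. Hence
\begin{equation*}
P_2(x_0)\geq(n+1)^{-2}\qquad\text{and}\qquad P_2\leq(n+1)^3P^*\quad\text{on }I.
\end{equation*}

Let $x\in I$ and $P_2(x)\neq0$. If $P_1(x)\neq0$, then $P^*(x)=|P_1(x)|$. Otherwise $x=y_{2i}\geq y_{2i-1}+2$ for some $i$, so that $x-1$ lies in $I$ and is not a zero of $P_1$. In that case
\begin{equation*}
P^*(x)\leq|P_1(x-1)|\prod_{j=1}^n(1+1/j)=(n+1)|P_1(x-1)|,\qquad w(x)\leq n\,w(x-1).
\end{equation*}
Summing over $x$ gives $\E_nP_2\leq(n+1)^5\E_n|P_1|\leq(n+1)^7\E_n|P_0|$, as required.
\end{proof}

The next proof uses the Fourier coefficients of a power of a Blaschke factor. They play the part that Bessel functions play in the discrete Bessel kernel of \citet{boo}.

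\begin{lemma}
\label{lem-second}
If $2<\tau<3-2a$, then every local limit has gap $\omega$, and $\liminf U/w(m)\geq T(\omega)$. If $3-2a<\tau<\infty$, then every local limit has $\nu(0)=1$.
\end{lemma}

\begin{proof}
In both cases $\tau>2$. Since $t\leq n$, this forces $a<1/2$, so $r=p/q$ stays bounded away from one. Put $N=n-t$ and $z=\ee^{\ii\theta}$, and let
\begin{equation*}
B(z)=\frac{z+r}{1+rz}=\ee^{\ii\theta-2\ii\psi(\theta)},\qquad\psi(\theta)=\arg(1+r\ee^{\ii\theta}).
\end{equation*}
We work in $L^2$ of the circle. Let $V$ be the space of functions $\sum_xP(x)w(x)z^x$ with $P$ a complex polynomial of degree at most $t$. The polynomial $P(x)=\binom xk$ gives $\binom nk(pz)^k(q+pz)^{n-k}$. By counting dimensions, $V$ consists of the products of $(1+rz)^N$ with polynomials of degree at most $t$.

Let $\mathcal A$ and $\mathcal B$ be the closed spans of the orthonormal systems $(z^k)_{k<0}$ and $(z^kB^{-N})_{k>n}$. We claim that
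\begin{equation}
\label{eq-V}
V=\mathcal A^\perp\cap\mathcal B^\perp.
\end{equation}
A function $F$ lies in the right-hand side precisely when it belongs to the Hardy space and $B^NF$ is a polynomial of degree at most $n$. This is true for $F\in V$. Conversely, such a polynomial is divisible by $(z+r)^N$, which gives $F\in V$.

We next estimate inner products with $\mathcal B$. For a fixed smooth function $\phi$ on the circle and $k\in\Z$,
\begin{equation}
\label{eq-phase}
\langle z^m\phi,z^{n+k}B^{-N}\rangle=\frac1{2\pi}\int_{-\pi}^\pi\phi(\theta)\,\ee^{-\ii[\Phi(\theta)+k\theta]}\,\dd\theta,\qquad\Phi(\theta)=(t-m)\theta+2N\psi(\theta).
\end{equation}
We have $\psi'(\theta)=p(p+q\cos\theta)/(p^2+q^2+2pq\cos\theta)$ and $N/n\to1-a\tau$. So every derivative of $\Phi$ is $O(np)$, and, uniformly in $\theta$,
\begin{equation*}
\frac{\Phi'(\theta)}{np}\longrightarrow g(\theta):=\frac{1+\tau(b-a)-4b^2\sin^2(\theta/2)}{1-4ab\sin^2(\theta/2)}.
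\end{equation*}
If $\tau<3-2a$, then $g>0$ for $|\theta|<\omega$ and $g<0$ for $\omega<|\theta|\leq\pi$. If $\tau>3-2a$, then $g>0$ everywhere. The integrand in \eqref{eq-phase} is periodic, so repeated integration by parts shows that, for every $M$,
\begin{equation}
\label{eq-decay}
\langle z^m\phi,z^{n+k}B^{-N}\rangle=O\big((np+|k|)^{-M}\big)\quad\text{uniformly in }\begin{cases}k\geq0,&\text{if $g>0$ on $\operatorname{supp}\phi$},\\k\leq0,&\text{if $g<0$ on $\operatorname{supp}\phi$}.\end{cases}
\end{equation}

If the factor $z^m$ is omitted, $g$ is replaced by
\begin{equation*}
g(\theta)+1=\frac{2+\tau(b-a)-4b\sin^2(\theta/2)}{1-4ab\sin^2(\theta/2)}\geq(\tau-2)(b-a)>0.
\end{equation*}
Taking $\phi=1$, we get $\langle z^{-j},z^{n+k}B^{-N}\rangle=O((np+j+k)^{-M})$ for $j,k\geq1$. The sum of the squared moduli of these numbers tends to zero. For large $n$, unit vectors of $\mathcal A$ and $\mathcal B$ therefore have inner product at most $1/2$ in modulus. Writing $\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}$ for the orthogonal projections, we deduce from \eqref{eq-V} that
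\begin{equation}
\label{eq-dist}
\operatorname{dist}(F,V)^2\leq2\|\Pi_{\mathcal A}F\|^2+2\|\Pi_{\mathcal B}F\|^2\qquad\text{for all }F\in L^2.
\end{equation}

Now let $f$ be a real sequence such that $\hat f$ is smooth and $g>0$ on its support. By the rapid decay of $f$, by \eqref{eq-decay}, and because $np\geq n^\gamma$, both projections of $z^m\hat f$ have norm $O(n^{-M})$ for every $M$. By \eqref{eq-dist} there are polynomials $P$ of degree at most $t$ such that the sequences $f_n(j)=P(m+j)w(m+j)$ satisfy
\begin{equation*}
\|f_n-f\|_2=O(n^{-M})\qquad\text{for every }M.
\end{equation*}
We may take $P$ real. Fix an integer $k>20/\gamma$. Replacing $t$ by $t-k-2$ in the construction does not change $\tau$, so we may also assume $\deg P\leq t-k-2$. Since $f_n$ is supported in $[-n,n]$, we have $f_n\to f$ in $\ell^1$ and $\sum|j|^k|f_n(j)|=O(1)$. Lemma~\ref{lem-crude}, applied to $(x-m)^kP(x)$, gives
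\begin{equation*}
\sum_{|j|>\sqrt{np}}\nu_n(j)|f_n(j)|\leq(np)^{-k/2}(n+1)^{10}\sum_j|j|^k|f_n(j)|\longrightarrow0.
\end{equation*}
On the remaining range we have \eqref{eq-local}. We can thus pass to the limit in the identity $\sum\nu_nf_n=\sum f_n$, and obtain $\sum\nu f=\sum f$ for every local limit $\nu$. If $\tau<3-2a$, this says that $\nu$ has gap $\omega$. If $\tau>3-2a$, the choice $f=\delta_0$ gives $\nu(0)=1$.

It remains to prove the lower bound for $\tau<3-2a$. Let $P$ now be optimal in \eqref{eq-dual}, and put $f_n(j)=P(m+j)w(m+j)/w(m)$. Then $f_n\geq\delta_0$ and $\sum f_n=U/w(m)=O(1)$. Along a subsequence that realises the lower limit, $f_n$ converges weakly in $\ell^2$ to some $f\geq\delta_0$ with $\sum f\leq\liminf U/w(m)$. Let $\phi$ be smooth with $g<0$ on its support. The functions $z^kB^{-N}$, $k\in\Z$, form an orthonormal basis, so \eqref{eq-decay} shows that $z^m\phi$ is at distance $o(1)$ from $\mathcal B$. On the other hand, $z^m\hat f_n\in V$ is bounded in norm and orthogonal to $\mathcal B$. Hence $\langle\hat f,\phi\rangle=\lim\langle\hat f_n,\phi\rangle=0$. So $f$ is admissible, and $\sum f\geq T(\omega)$.
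\end{proof}

We can now prove the results on finitely many stages.

\begin{proof}[Proof of Theorem~\ref{thm-one-stage}]
The case $\tau=0$ is Lemma~\ref{lem-small}. Let $0<\tau<3-2a$ and $\tau\neq2$, and choose $\mu\in\M$ with $\mu(m)=U$. Every limit point of $U/w(m)$ is the value $\nu(0)$ of a local limit. By Lemmas~\ref{lem-first} and~\ref{lem-second}, $\nu$ has gap $\omega$ and $\nu(0)\geq T(\omega)$. By Lemma~\ref{lem-T}, $\nu(0)=T(\omega)$.

The case $\tau=2<3-2a$ follows from the monotonicity of $U$ in $t$ and the continuity of $T$ and $\omega$. If $\tau>3-2a$, we may decrease $t$ to make $\tau$ finite. Lemma~\ref{lem-second} then gives $\mu(m)\sim w(m)$ for every choice of $\mu\in\M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-k-fixed}]
At the first stage $\tau=\kappa/a$. If this exceeds $3-2a$, then $p_1\sim p_{1,n}$. Suppose that $p_i\sim p_{i,n}$ for some $i\geq1$. By \eqref{eq-schlemm}, $p_i\to0$ and $np_i\geq n^{1/3}$ for large $n$. Theorem~\ref{thm-one-stage} applies with $\tau=\infty$ and gives $p_{i+1}\sim(2\pi np_i)^{-1/2}\sim p_{i+1,n}$.

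If $\kappa/a<3-2a$, then $\liminf U/w(m)\geq2$ at the first stage. A mixture of the extremal law with $w$ gives $p_1\sim\frac32p_{1,n}$. With independent trials at all later stages, $p_k/p_{k,n}\to(3/2)^{(-1/2)^{k-1}}\neq1$.
\end{proof}

For infinite depth we first have to locate the maximum of $H$.

\begin{lemma}
\label{lem-H}
The function $H$ is continuous on $(0,3]$, with $H(0+)=0$, $H(3)=s_c$ and $H<s_c$ on $(0,3)$.
\end{lemma}

\begin{proof}
Continuity and $R(3)=T(\pi)=2$ follow from Lemma~\ref{lem-T}. Note that $s_c^{3/2}=6\sqrt3$. For $\tau\leq2$ we have $\omega(\tau,0)\geq\sqrt{2\tau}$, so the bound $T(\omega)\leq2\pi/\omega$ gives
\begin{equation*}
H(\tau)^{3/2}\leq\sqrt2\,\pi\tau<6\sqrt3.
\end{equation*}
For $2<\tau<3$ we have $\cos\omega(\tau,0)=(1-\tau)/2$. The proof of Theorem~\ref{thm-one-stage} produces a sequence $\nu$ with gap $\omega(\tau,0)$ and $\nu(0)=R(\tau)$. The last part of Lemma~\ref{lem-T} therefore gives
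\begin{equation*}
H(\tau)^{3/2}\leq\tau^{3/2}\,\frac{\tau+1}{\tau-1}.
\end{equation*}
The right-hand side equals $6\sqrt3$ at $\tau=3$. Its logarithmic derivative is $(3\tau^2-4\tau-3)/[2\tau(\tau^2-1)]$, which is positive on $[2,3]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-nested}]
We start with the claims about $\tau_\pm$. For $0<s<s_c$, Lemma~\ref{lem-H} gives $0<\tau_-\leq\tau_+<3$ and $H(\tau_\pm)=s$. Hence $s/\tau_\pm=R(\tau_\pm)^{2/3}\geq2^{2/3}$. It also gives $\tau_\pm\to3$ as $s\uparrow s_c$. The intervals $(\tau_-(s),\tau_+(s))$ are disjoint for different $s$, so at most countably many of them are non-empty.

In the rest of the proof $m$ is an integer nearest to $np$, and $U(p)=U_{n,t}(p,m)$. Suppose that $0<s<\infty$ and $p/\rho_n\to y\in(0,\infty)$. Then $w(m)/p\to y^{-3/2}$, and Theorem~\ref{thm-one-stage}, with $a=0$ and $\tau=s/y$, gives
\begin{equation}
\label{eq-ratio}
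\frac{U(p)}p\longrightarrow\begin{cases}R(\tau)y^{-3/2}=(H(\tau)/s)^{3/2},&\tau<3,\\y^{-3/2},&\tau>3.\end{cases}
\end{equation}
If $\tau=3$, the upper limit is at most $(H(3)/s)^{3/2}$, by monotonicity in $t$ and continuity of $R$.

We now prove the lower bounds. If $p=m/n$ and $w(m)\leq p\leq U(p)$, then some mixture $\mu\in\M$ of $w$ and the extremal law has $\mu(m)=p$. Using it at every stage shows that the constant sequence $p_k\equiv p$ is $(n,t)$-nested.

In case (i), fix $\epsilon\in(0,1)$ and take $m=\lfloor(1-\epsilon)c_tn\rfloor$. Then $p$ is of order $t^{-1/2}$ and $q\geq\epsilon$. As $t^{3/2}=o(n)$, we have $t=o(npq)$ and $w(m)=o(p)$. Hence $U(p)\sim c_t$, and $w(m)\leq p\leq U(p)$ for large $n$.

In case (ii), choose $\tau<3$ with $H(\tau)>s$, so close to $\tau_+$ that $y=s/\tau>1$, and take $m=\lfloor yn\rho_n\rfloor$. By \eqref{eq-ratio}, again $w(m)\leq p\leq U(p)$ for large $n$. Letting $\epsilon\to0$ and $\tau\to\tau_+$ proves the lower bounds in (i) and (ii), together with the last sentence of the theorem.

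In case (iii) we use independent trials. On the interval $[\rho_n/(1+\epsilon),(1+\epsilon)\rho_n]$ we have $w(m)\sim\rho_n^{3/2}p^{-1/2}$ uniformly. For large $n$, a sequence that starts in this interval therefore stays in it.

We turn to the upper bounds. We may assume $t\geq4$, since $c_t=1$ for $t\leq3$. In case (iii) we may decrease $t$ so that $s_c<s<\infty$. Fix a small $\epsilon>0$, and let $\lambda_n$ be $1+\epsilon$ times $c_t$, $\rho_ns/\tau_-$ or $\rho_n$ in the three cases. We claim that
\begin{equation}
\label{eq-drift}
\limsup_{n\to\infty}\ \sup_{\lambda_n\leq p\leq63/64}\frac{U(p)}p<1.
\end{equation}
It suffices to show that $\limsup U(p)/p<1$ along every subsequence of $n$ and every choice of $p$ in this range for which $p/\rho_n$ has a limit $y\in(1,\infty]$.

In case (i) we have $t=o(npq)$ as before, so $U(p)\sim c_t\leq p/(1+\epsilon)$. In the other two cases, if $y=\infty$, then again $t=o(npq)$, and $U(p)\sim c_t=O(\rho_n)=o(p)$. If $y<\infty$, we use \eqref{eq-ratio} and the sentence following it. In case (ii) we have $\tau=s/y<\tau_-$, so $H(\tau)<s$. In case (iii) we have $H\leq s_c<s$ and $y>1$. This proves \eqref{eq-drift}.

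For $p>63/64$ we use four moments. Put $v=\E(S-m)^2=\sigma^2+(np-m)^2$. As $\E(S-np)^4\leq3\sigma^4+\sigma^2$, we have $\E(S-m)^4\leq24v^2+8v$. For $n\geq128$ the Cauchy--Schwarz inequality yields
\begin{equation*}
\Prob(S\neq m)\geq\frac{v^2}{24v^2+8v}\geq\frac{\min(1,\sigma^2)}{32}\geq2q.
\end{equation*}
Together with \eqref{eq-drift}, this shows that there is $\eta>0$ such that, for large $n$, every $(n,t)$-nested sequence satisfies
\begin{equation*}
p_{k+1}\leq p_k-\min(\eta\lambda_n,\,1-p_k)\qquad\text{whenever }p_k\geq\lambda_n.
\end{equation*}
A sequence that stayed in $[\lambda_n,1)$ from some stage on would thus decrease by at least a fixed amount at every later step, which is impossible. Hence $p^*_{n,t}\leq\lambda_n$ for large $n$, and letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
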